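# Inductive Adversarial Training for Graph Convolutional Networks: Impossibility and a Sharp Budget Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability bounds for adversarial training of Graph Convolutional Networks (GCNs) under structure attacks contain a term that does not decrease with the sample size. This paper shows that inductive node classification faces a real obstacle of this kind, because an inserted edge can lead to a node the learner never saw. Our learner observes the neighborhoods of about $n$ random nodes of an $N$-node graph. For each target node, an adversary may flip $b$ edges at every node. Suppose that a finite class of GCNs contains a network that withstands a budget $B\ge b$. For fixed $b$ and depth, bounded degrees, a constant fraction of target nodes, and networks of polylogarithmic description length, we determine the worst-case sample size for small constant robust error, up to logarithms. With two or more layers, every learning algorithm needs $\Omega(N)$ samples if $B<2b$, whereas polylogarithmically many suffice if $B\ge2b$. For one-hop networks and local prediction rules, the answer is $\widetilde\Theta(N^{r/(r+1)})$, where $r=\max\{2b-B,0\}$. The upper bounds combine adversarial training with a search at test time, and are statistical rather than computational.

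## 1 Introduction

GCNs classify a node by aggregating the features around it [Kipf and Welling, 2017], so a few altered edges can change their predictions [Zügner *et al.*, 2018]. Adversarial training responds by fitting the network to attacked graphs [Xu *et al.*, 2019]. Its value depends on whether robustness on the training nodes extends to other nodes.

Cao *et al.* (2025) study this question through uniform stability. For normalized filters and an adversary with $b$ flips per node, they bound the generalization gap by a multiple of $b/d_{\min}+1/n$, where $d_{\min}$ is the minimum degree. They also suggest that structure attacks harm generalization more than node-feature attacks do. An upper bound cannot confirm this, nor tell us whether more data or another algorithm would remove the first term.

The answer depends on what the learner sees. If the whole clean graph is available during training, the learner can memorize it and undo every attack. Gosch *et al.* (2023) therefore argue that adversarial training should be studied inductively, with part of the graph hidden. In that setting, edge insertion differs from the other attacks. The possible feature changes and edge deletions around a training node are determined by its neighborhood. The possible insertions depend on the rest of the graph, and one unseen node can be used against every target. The learner cannot even evaluate the true adversarial loss of its own training examples.

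We determine how much of the graph must be seen to overcome this. Our contributions, summarized in Table 1, are as follows.

- We show that in the inductive setting a gap of order $Kb/d_{\min}$ occurs for $K$-layer linear GCNs with two features and unit-norm weights, under every training rule and on arbitrarily large graphs.
- For every depth $K\ge2$ and each of the three standard filters, we construct bounded-degree instances on which a small GCN withstands $2b-1$ flips. Yet every learner with $o(N)$ samples has worst-case robust error at least $1/2-o(1)$ against $b$ flips.
- We show that $2b-1$ is exactly where this ends. If a network in a finite class $\mathcal F$ withstands $2b$ flips, then $O(\log|\mathcal F|)$ labeled neighborhoods suffice at any depth, and training needs only edge deletions.
- For one-hop networks and local predictors, we find the exponent of $N$ at every intermediate budget. In particular, $B=b$ requires $\widetilde\Theta(N^{b/(b+1)})$ samples.

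| Model and learner | Reference | Condition | Result |
|---|---|---|---|
| Multi-layer GCN, SGD | Cao *et al.* (2025) | Whole graph available in training | Gap $O(b/d_{\min}+1/n)$ |
| Unit-norm linear GCN, any training rule | Theorem 1 | $n\le N/(d_{\min}+1)$, $4KB\le d_{\min}$ | Gap $\Omega(Kb/d_{\min})$ with constant probability |
| $K\ge2$, any learner | Theorem 2 | $b\le B<2b$ | $n=\Theta(N)$ |
| Any depth | Theorem 3 | $B\ge2b$ | $n=O(\log\lvert\mathcal F\rvert)$ |
| One hop, local predictors | Theorems 4, 5 | $B=2b-r$, $1\le r\le b$ | $n=\widetilde\Theta(N^{r/(r+1)})$ |

Table 1: Worst-case guarantees under structure attacks. The first row omits factors depending on depth and training length. The last three give the sample size for a small constant robust error, with fixed $b$ and $K$, bounded degrees, $\Theta(N)$ targets and $\log|\mathcal F|\le\operatorname{polylog}N$.

## 2 Related Work

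**Generalization of graph networks.** Verma and Zhang (2019) analyze the stability of GCNs, and Xiao *et al.* (2022) that of adversarial training. Cao *et al.* (2025) combine the two. Sun and Lin (2024) and Liang *et al.* (2026) prove PAC-Bayesian robust bounds for graph networks. These adversarial analyses take the perturbation set of each training example as known. Keriven and Viegas (2026) develop a statistical framework for inductive generalization from a single graph. Gosch *et al.* (2023) propose and evaluate inductive adversarial training with per-node budgets. We are not aware of earlier sample complexity bounds for insertions that lead to unseen nodes.

**Robust learning theory.** Robust learning can require predictors outside the hypothesis class [Montasser *et al.*, 2019]. When the perturbation set is unknown but a perfect attack oracle is available, a finite class is learnable from $O(\log|\mathcal F|)$ examples [Montasser *et al.*, 2021]. Theorem 2 shows that a random part of the graph cannot replace that oracle. Comparison with a hypothesis that withstands a larger budget appears in Ashtiani *et al.* (2023). Montasser *et al.* (2022) use a doubled budget for transductive learning with a known perturbation set, and Tramèr (2022) converts detection at twice the radius into classification.

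**Tools.** The prediction step of Theorem 3 adapts the double masking of Xiang *et al.* (2022) from image patches to edge sets. The counting argument in Lemma 1(b) is the minimal-fragment argument of Park and Pham (2024), which builds on Alweiss *et al.* (2021). Our lower bounds use the codes of Kautz and Singleton (1964) and the secret sharing of Shamir (1979).

## 3 Problem Setting

**Notations.** A graph $G=(\mathbf A,\mathbf X)$ is simple and undirected, with node set $V=[N]$ and feature rows $\mathbf x_v$. We write $\Gamma(v)$ for the neighbors of $v$, and $\Gamma[v]=\Gamma(v)\cup\{v\}$. An *instance* consists of $G$, a nonempty set $T\subseteq V$ of targets, and labels $y_v\in\{\pm1\}$ for $v\in T$. A *$p$-random* subset contains each element independently with probability $p$.

A $K$-layer GCN computes $\mathbf X_0=\mathbf X$ and

$$\mathbf X_j=\sigma\big(g(\mathbf A)\mathbf X_{j-1}\mathbf W_j+\mathbf 1\mathbf c_j^\top\big),\qquad j=1,\dots,K.$$

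It then applies a head to row $v$ of $\mathbf X_K$ to obtain a score $f(G,v)$. Unless stated otherwise, $\sigma$ is the ReLU and the head is affine. With $\mathbf D$ the degree matrix, the three standard filters $g(\mathbf A)$ are

$$\mathbf A+\mathbf I,\qquad(\mathbf D+\mathbf I)^{-1/2}(\mathbf A+\mathbf I)(\mathbf D+\mathbf I)^{-1/2},\qquad(\mathbf D+\mathbf I)^{-1}(\mathbf A+\mathbf I).$$

The last is the random-walk filter.

Following Cao *et al.* (2025), a structure attack with integer budget $b\ge1$ produces a graph in

$$\mathcal B_b(G)=\{(\widetilde{\mathbf A},\mathbf X):\|\widetilde{\mathbf A}-\mathbf A\|_\infty\le b\},$$

where the norm is the largest absolute row sum. Thus at most $b$ edges are inserted or deleted at each node. As in that paper, the attack is chosen separately for each target. A *predictor* is any real-valued function $F(\widetilde G,v)$, and its robust risk is

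$$R_b(F)=\frac1{|T|}\Big|\big\{v\in T:\ y_vF(\widetilde G,v)\le0\text{ for some }\widetilde G\in\mathcal B_b(G)\big\}\Big|.$$

A predictor is *local* if it depends only on the connected component of $v$ in $\widetilde G$. Every message passing network without global operations is local, whatever its depth.

## 4 Main Result

We first specify the learning protocol and the assumptions, and then state the bounds. All proofs are in the appendices.

### 4.1 Inductive Learning

**Definition 1** (Inductive Learner)**.** *Let $S$ be a $p$-random subset of $V$, with expected size $n=pN$. For each $v\in S$, the learner receives the clean subgraph within distance $K+1$ of $v$, including node names and features, and the label of $v$ if $v\in T$. It outputs a predictor, possibly at random.*

Our lower bounds hold even if the learner receives the entire connected component of each sampled node, with all its labels. They therefore also cover training on the subgraph induced by $S$.

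### 4.2 Assumptions

**Assumption 1.** *The learner knows a finite class $\mathcal F$ of networks, each of which depends only on the subgraph within distance $K+1$ of the queried node.*

**Assumption 2** ($B$-Realizability)**.** *Some $f^*\in\mathcal F$ has $R_B(f^*)=0$, for a known integer $B\ge b$.*

**Remarks.** Networks with $P$ weights of $\beta$ bits each satisfy Assumption 1 with $\log_2|\mathcal F|\le P\beta$. For node-feature attacks and for deletion-only attacks, the learner can compute the adversarial loss of every sampled target. Hoeffding's inequality and a union bound then give a gap of order $\sqrt{\log|\mathcal F|/|S\cap T|}$ on any graph. The obstacles below are therefore caused by insertions.

### 4.3 Generalization Bounds

#### Ordinary Adversarial Training

Consider linear GCNs $f_{\mathbf w}(G,v)=(g(\mathbf A)^K\mathbf X\mathbf w)_v$ with the random-walk filter and $\mathbf w\in\mathbb R^2$. Let $\widetilde L(\mathbf w)$ be the average over $T$ of the largest logistic loss over $\mathcal B_b(G)$. Let $\widetilde L_S(\mathbf w)$ be the corresponding average over $S\cap T$, with attacks restricted to observed nodes. It is zero if $S\cap T$ is empty.

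**Theorem 1** (A Gap That Does Not Vanish)**.** *Let $1\le b\le B$ and $d\ge4KB$, and let $N\ge4(d+1)$ be a multiple of $d+1$. For every learner that outputs some $f_{\mathbf w}$, there is a $d$-regular instance with features in $[-1,1]^2$ on which some $f_{\mathbf w^*}$ has $R_B(f_{\mathbf w^*})=0$, but with probability at least $\frac12(1-p)^{2(d+1)}$,*

$$R_b(f_{\mathbf w})=1\qquad\text{and}\qquad\widetilde L(\mathbf w)-\widetilde L_S(\mathbf w)\ge\frac{Kb}{16d}\|\mathbf w\|_1 .$$

**Remarks.** The theorem covers SGD with any step sizes, stopping time, regularizer and training budget. The order of the gap is the largest an attack can add. At minimum degree $d$, each row of the filter moves by at most $b/d$ in total variation, so robust and clean losses differ by at most $2Kb\|\mathbf w\|_1/d$. A term like the one of Cao *et al.* (2025) is thus necessary once part of the graph is hidden. We make no such claim for training that sees the whole graph.

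#### Multi-layer GCNs

One might hope to repair Theorem 1 by rejecting outliers or changing the architecture. The next result applies to all such methods.

**Theorem 2** (Impossibility below Twice the Budget)**.** *There is an absolute constant $C$ with the following property. Let $b\ge1$, $K\ge2$ and $N\ge Cb^6$, and fix any of the three filters. There is a class of at most $N$ $K$-layer GCNs of width $O(b^2\log^2N)$ such that every learner has*

$$\mathbb E\,R_b(F)\ \ge\ \frac12\Big(1-\frac nN\Big)^{Cb^6}$$

*on some $(2b-1)$-realizable instance with maximum degree $O(b^3)$ and $|T|\ge N/(Cb^6)$. The output $F$ may be any predictor, local or not, and the learner may know $\mathbf X$ and $T$ in advance.*

**Remarks.** The two classes are balanced in these instances. For fixed $b$ and $n=o(N)$, no learner improves asymptotically on a constant prediction. Sampling any fixed fraction $p<1$ leaves an error bounded away from zero as $N$ grows.

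One more unit of budget removes the obstacle. Let $\mathcal D_k(G)$ be the set of graphs obtained from $G$ by deleting at most $k$ edges at each node.

---

**Algorithm 1** Deletion training with double-deletion prediction

**Training.** Choose $\hat f\in\mathcal F$ to minimize the number of $v\in S\cap T$ such that $y_v\hat f(H,v)\le0$ for some $H\in\mathcal D_{2b}(G)$.

**Prediction at $(\widetilde G,v)$.** Find $H\in\mathcal D_b(\widetilde G)$ such that the sign of $\hat f(\cdot,v)$ is constant on $\mathcal D_b(H)$, and output that sign. If there is none, output $+1$.

---

Deletions only shrink neighborhoods, so both steps involve only the subgraph within distance $K+1$ of $v$.

**Theorem 3** (Generalization at Twice the Budget)**.** *Under Assumption 1, on every instance, Algorithm 1 satisfies with probability at least $1-\delta$*

$$R_b(F)\le\min_{f\in\mathcal F}R_{2b}(f)+\sqrt{\frac{2\ln(2|\mathcal F|/\delta)}{|S\cap T|}}.$$

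*On a $2b$-realizable instance, $R_b(F)\le\ln(|\mathcal F|/\delta)/(p|T|)$ with probability at least $1-\delta$.*

**Remarks.** The estimation error does not depend on the degrees, the filter or the budget. Depth enters only through $\log|\mathcal F|$. Theorems 2 and 3 together locate a jump from $\Theta(N)$ to polylogarithmic sample size between $B=2b-1$ and $B=2b$.

#### One-hop Networks

A network is *one-hop* if its score depends only on $\mathbf x_v$ and the multiset of its neighbors' features. Examples are one unnormalized or random-walk convolution, or one attention layer, with arbitrary node-wise maps before and after. Write $f(v;H)$ for the score when the neighbor set of $v$ is $H$.

Let $b\le B\le2b$ and $r=2b-B$. A *witness* against $f$ is a pair $(v,I)$ with $v\in T$, $I\subseteq V\setminus\Gamma[v]$ and $|I|\le r$, such that

$$y_vf\big(v;(\Gamma(v)\setminus D)\cup I\big)\le0\quad\text{for some }D\subseteq\Gamma(v)\text{ with }|D|+|I|\le B.$$

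The next algorithm discards neighbors that would have defeated the trained network on the training set.

---

**Algorithm 2** Adversarial training with a neighbor filter

**Training.** Choose $\hat f\in\mathcal F$ with no witness $(v,I)$ such that $\{v\}\cup I\subseteq S$.

**Prediction at a node $v$ with observed neighbor set $H$.**

1. Call $U\subseteq H$ *suspicious* if $\hat f$ has a witness $(v',I')$ with $v'\in S$ and $I'\subseteq S\cup U$. Remove from $H$ the union of all inclusion-minimal suspicious sets, leaving $H^\circ$.
2. For $I\subseteq H^\circ$ with $|I|\le b$, put
$$\mathcal J(I)=\{J\subseteq H^\circ:\ |J\triangle I|\le B-b+|I|,\ \ |I\setminus J|\le r\}.$$
3. Find such an $I$ for which $\hat f(v;H^\circ\setminus J)$ has the same sign for all $J\in\mathcal J(I)$, and output that sign. If there is none, output $+1$.

---

The analysis rests on a bound for the number of ways in which unsampled nodes can complete a witness. For a family $\mathcal E$ of subsets of a finite set $\Omega$ and $Z\subseteq\Omega$, call the sets $E\setminus Z$ with $E\in\mathcal E$ *fragments*. Let $\mathcal M(Z)$ be the collection of distinct inclusion-minimal fragments.

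**Lemma 1.** *Suppose every member of $\mathcal E$ has at most $w$ elements.*

*(a) If $Z\subseteq Z'$, then $|\mathcal M(Z')|\le|\mathcal M(Z)|$.*

*(b) If $Z$ is $\eta$-random with $0<\eta<1$, then $\mathbb E|\mathcal M(Z)|\le\eta^{-w}$.*

**Theorem 4** (One-hop Upper Bound)**.** *Let $\mathcal F$ be a finite class of one-hop networks, let $b\le B\le2b$, and put $r=2b-B$ and $k=\lceil\ln(|\mathcal F|/\delta)\rceil$. On every $B$-realizable instance of maximum degree $\Delta$, Algorithm 2 outputs a local predictor that satisfies, with probability at least $1-\delta$,*

$$R_b(F)\le\frac{e(1+r\Delta)}{|T|}\Big(\frac{2kN}{n}\Big)^{r+1}.$$

**Theorem 5** (One-hop Lower Bound)**.** *Let $b\le B<2b$, $r=2b-B$ and $N\ge4b+1$. There is a class of at most $2N^2$ networks, each consisting of one convolution with $\mathbf A+\mathbf I$ and a ReLU head of size $\operatorname{poly}(b,\log N)$, such that every learner that outputs local predictors has*

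$$\mathbb E\,R_b(F)\ge\frac12-\frac{5bn}{N^{r/(r+1)}}-\frac1N$$

*on some $B$-realizable instance with maximum degree at most $4b$ and $|T|\ge N/(10b)$.*

**Remarks.** For $|T|=\Theta(N)$ and bounded $b$ and $\Delta$, the bound in Theorem 4 is small once $n$ exceeds a large multiple of $kN^{r/(r+1)}$. This matches Theorem 5 up to the factor $k$. When $B=b$, every $\mathcal J(I)$ contains $\emptyset$, so steps 2 and 3 can be replaced by evaluating $\hat f(v;H^\circ)$. Ordinary adversarial training followed by the filter then attains the optimal exponent.

## 5 Conclusions

Edge insertions make robustness at one node depend on all the others, and an inductive learner sees only some of them. In the worst case, this creates a lasting generalization gap for adversarial training and forces every learner for multi-layer GCNs to sample a constant fraction of the graph. For every depth $K\ge2$, that requirement ends exactly when the class can withstand twice the attack budget. For one-hop networks with local prediction, it weakens gradually through the exponents $r/(r+1)$.

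The lower bounds use constructed graphs and attacks chosen per target. They do not address the average error under one shared attack. The algorithms use exhaustive search, and we report no experiments. Efficient versions, and a version of Theorem 4 without realizability, remain open.

## Appendix A: Proof of Theorem 1

Put $\rho=Kb/d\le1/4$ and $\gamma=\rho/16$. The graph is a disjoint union of cliques of size $d+1$. Two cliques are exceptional and contain no targets. Their nodes have features $\mathbf e_\theta$ and $-\mathbf e_\theta$ respectively, where $\theta\in\{1,2\}$. Every other clique consists of targets with a common label $y$ and features $y\gamma(1,1)$. Both labels occur.

**Realizability.** Take $\mathbf w^*=\mathbf e_{3-\theta}$, so that $|\mathbf x_u^\top\mathbf w^*|\le\gamma$ for all $u$. Suppose a node receives $i$ insertions and $j$ deletions, with $i+j\le B$. The random walk leaves its clique from that node with probability $i/(d+1+i-j)$. This is at most $B/d$, because $(B-i)d\ge Bj$. A $K$-step walk from a target therefore stays in its clique with probability at least $3/4$. The margin is at least $\gamma/2$.

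**The attack.** With probability $(1-p)^{2(d+1)}$, the sample misses both exceptional cliques. On this event the training data do not depend on $\theta$. Hence, for one value of $\theta$, the inequality $|w_\theta|\ge\|\mathbf w\|_1/2$ has conditional probability at least $1/2$. Assume that both events occur.

Fix a target $v$. Choose the exceptional clique whose feature $\mathbf x$ has $y_v\mathbf x^\top\mathbf w=-|w_\theta|$, and join it to the clique of $v$ by a $b$-regular bipartite graph. At each step the walk switches cliques with probability

$$\epsilon=\frac b{d+1+b}\in\Big[\frac{2b}{3d},\frac bd\Big].$$

After $K$ steps it is in the exceptional clique with probability

$$\tfrac12\big(1-(1-2\epsilon)^K\big)\ge K\epsilon(1-K\epsilon)\ge\rho/2.$$

The margin of $v$ is therefore at most $\gamma\|\mathbf w\|_1-\rho|w_\theta|/2\le-3\gamma\|\mathbf w\|_1$. This gives $R_b(f_{\mathbf w})=1$.

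Under attacks that use only observed nodes, every margin is at least $-\gamma\|\mathbf w\|_1$. The loss $\ln(1+e^{-t})$ has slope at most $-1/2$ for $t\le0$, so the gap is at least $\gamma\|\mathbf w\|_1$. ∎

## Appendix B: Proof of Theorem 2

In the construction, a target is positive when a team of nodes is attached to its group. One team is attached to no group. A network that knows which team this is can withstand $2b-1$ flips. Without that knowledge, $b$ flips make the spare team look like all the others.

### B.1 The Instances

**Keys.** Let $\ell=\lceil\log_2N\rceil$, let $q$ be the least power of two with $q\ge6b\ell$, and put $L=q^2$. The graphs of polynomials of degree less than $\ell$ over $\mathbb F_q$ give sets $\kappa_1,\dots,\kappa_N\subseteq[L]$ with

$$|\kappa_i|=q,\qquad|\kappa_i\cap\kappa_{i'}|\le\frac q{6b}\quad(i\ne i').\tag{1}$$

**Core nodes.** There are $2h$ groups and $h+1$ teams, with $h$ chosen below.

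- Group $i$ has $2b$ *members*, which are the targets. Each member forms a clique with $4b$ private *holders*.
- Team $a$ has $2b$ *agents*. Each agent is adjacent to $2b+1$ private *badges*.

Core features are binary and have three blocks, one each for members, holders and badges. A member or holder of group $i$ has $(1,\mathbf 1_{\kappa_i})$ in its block. A badge of team $a$ has $(1,\mathbf 1_{\kappa_a})$ in its block. All other entries are zero, including all features of agents.

**Memory nodes.** Each core node $u$ receives private sets $Y_u$ and $Z_u$ of $8b$ nodes each. Join $u$ to all of $Y_u$, join $Y_u$ completely to $Z_u$, and make $Z_u$ a clique. Nodes of $Y_u$ carry the core feature of $u$ in a second copy of the coordinates. Nodes of $Z_u$ carry it in a third copy. Each node is zero outside its own copy.

**Padding.** Let $d=C'b^3$, where $C'$ is a sufficiently large even absolute constant. Each core or memory node forms a clique with $d$ private nodes with zero features.

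Let $s=O(b^6)$ be the number of nodes in two groups and two teams, counting all their attachments. Choose $C$ so that $Cb^6\ge2s$, and set $h=\lfloor N/s\rfloor-1\ge1$. At least $s>d$ nodes remain unused. Give them zero features and place a $d$-regular circulant graph on them. We have $|T|=4bh\ge N/s$.

**The hidden assignment.** Let $\mu$ be an injection from teams to groups, and let $\theta$ be a team. In the instance $G(\mu,\theta)$, the agents of each team $a\ne\theta$ are joined completely to the members of group $\mu(a)$. We say that these agents *serve* that group. The $h$ served groups have label $+1$. The other $h$ groups, including $\mu(\theta)$, have label $-1$. All degrees are $d+O(b)$, and neither $\mathbf X$ nor $T$ depends on $(\mu,\theta)$.

### B.2 A Network That Withstands $2b-1$ Flips

We construct $f_\theta$, depending on $\theta$ but not on $\mu$. The class is $\mathcal F=\{f_\theta:\theta\in[h+1]\}$. We begin with the filter $\mathbf A+\mathbf I$.

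The function $\phi(t)=\sigma(4t)-\sigma(4t-1)$ equals $0$ for $t\le0$ and $1$ for $t\ge1/4$. It costs two ReLU units, with the subtraction absorbed into the next weight matrix. A layer can thus output $\phi(t(u))$ for any *test*

$$t(u)=c+\sum_{u'\in\Gamma[u]}\lambda(u'),$$

where $\lambda(u')$ is a linear function of the previous layer's output at $u'$.

Call a test *rigid* if, on the clean graph, $|\lambda|\le1$ and $|t|\ge2b-\frac12$ at every node. Suppose an attack of budget $2b-1$ leaves the previous layer unchanged. A rigid test then keeps its sign and has $|t|\ge\frac12$, so its output is also unchanged.

**Layers $1,\dots,K-2$ reproduce $\mathbf X$.** Fix a core coordinate. Let $s_Y$ and $s_Z$ be the sums of its second and third copies over a closed neighborhood. If a core node $u$ has a one in this coordinate, then the clean value of $(s_Y,s_Z)$ is $(8b,0)$ at $u$, $(1,8b)$ on $Y_u$, and $(8b,8b)$ on $Z_u$. At all nodes not of these forms, $s_Y+s_Z\le1$. The tests

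$$s_Y-s_Z-4b,\qquad s_Z-s_Y-4b,\qquad s_Y+s_Z-12b$$

are therefore rigid, and they output the first, second and third copy of the coordinate. By induction, the input to layer $K-1$ is $\mathbf X$ under every attack of budget $2b-1$.

**Layer $K-1$ decodes keys.** For $j\in[L]$, define a linear function of the features by

$$\alpha_j(u)=\begin{cases}2\cdot\mathbf 1[j\in\kappa_i]-1&\text{if $u$ is a member of group }i,\\1-|\kappa_a\cap\kappa_\theta|/q&\text{if $u$ is a badge of team }a,\\0&\text{otherwise.}\end{cases}$$

Consider the clean value of the test $\sum_{\Gamma[u]}\alpha_j-(2b+1)$.

- At an agent serving group $i$, the badges contribute between $2b+\frac12$ and $2b+1$, by (1). The members contribute $2b$ if $j\in\kappa_i$ and $-2b$ otherwise.
- At an agent of team $\theta$, the test equals $-(2b+1)$.
- Every other closed neighborhood contains at most one member or badge, so the test is at most $-2b$.

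The test is rigid. Its output $p_j(u)$ indicates that $u$ is an agent serving a group whose key contains $j$.

Next let $\beta_j$ indicate the holders whose key contains $j$. A member or holder has its $4b$ holders in its closed neighborhood, and any other node has at most one holder there. Hence $\sum_{\Gamma[u]}\beta_j-2b-\frac12$ is rigid. Its output $q_j(u)$ indicates that $u$ is a member or holder whose key contains $j$.

**Layer $K$ compares keys.** Let $v$ be a member of group $i$. Let $P_j$ and $Q_j$ be the sums of $p_j$ and $q_j$ over its attacked closed neighborhood. If $j\in\kappa_i$, the clean value of $Q_j$ is $4b+1$, so $2b+2\le Q_j\le6b$. Otherwise $Q_j\le2b-1$. Consequently,

$$t_j=Q_j-4bP_j-2b-\tfrac12$$

is at least $3/2$ when $j\in\kappa_i$ and $P_j=0$, and at most $-1/2$ in all other cases. The head outputs $1-2\sum_j\phi(t_j)$.

If $v$ is positive, at least one of its $2b$ agents remains adjacent. Then $P_j\ge1$ for all $j\in\kappa_i$, and the output is $1$. If $v$ is negative, it is adjacent to at most $2b-1$ serving agents, all of which serve other groups. By (1), the keys of these groups cover fewer than $q$ elements of $\kappa_i$. The output is then at most $-1$. Thus $R_{2b-1}(f_\theta)=0$, and the width is $O(L)$.

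**Normalized filters.** Every attacked closed neighborhood has $d+O(b)$ nodes. For either normalized filter, the nonzero entries of $d\,g(\widetilde{\mathbf A})$ are therefore $1+O(b/d)$. Multiply $\mathbf W_1,\dots,\mathbf W_K$ by $d$. Each test above has $O(b)$ nonzero summands of magnitude at most $4b$, so its value changes by $O(b^3/d)$. This is at most $1/4$ for large $C'$. Every test value we used had magnitude at least $1/2$, so by induction over the layers the outputs are unchanged.

### B.3 No Learner Can Identify the Spare Team

Split the agents of every team, and the members of every group, into two fixed halves of size $b$. Define $\widetilde G(\mu)$ by the following agent–member edges: for *every* team $a$, join each half completely to the corresponding half of group $\mu(a)$. Then

$$\widetilde G(\mu)\in\mathcal B_b\big(G(\mu,\theta)\big)\quad\text{for every }\theta.\tag{2}$$

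Indeed, for $a\ne\theta$ each agent and member of the pair $(a,\mu(a))$ loses $b$ edges. For $a=\theta$, each gains $b$ edges.

Draw $\mu$ uniformly, draw a uniform ordered pair of distinct teams $(a,a')$, and draw a uniform member $v$ of group $\mu(a)$. The instances $G^-=G(\mu,a)$ and $G^+=G(\mu,a')$ have the same distribution. Given $G^-$, the node $v$ is a uniform negative target. Given $G^+$, it is a uniform positive target.

Run the learner on both instances with the same $S$ and the same internal randomness, obtaining $F^-$ and $F^+$. By (2), its expected risk on a random instance is at least

$$\tfrac12\Pr\big[F^-(\widetilde G(\mu),v)\ge0\big]+\tfrac12\Pr\big[F^+(\widetilde G(\mu),v)\le0\big].$$

The $s$ nodes belonging to teams $a,a'$ and groups $\mu(a),\mu(a')$ form a union of connected components in both instances. The instances agree elsewhere. With probability $(1-p)^s$ the sample misses these nodes, so $F^-=F^+$ and at least one of the two displayed events occurs. The expected risk is therefore at least $\frac12(1-p)^s$, and some fixed instance attains this bound. ∎

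## Appendix C: Proof of Theorem 3

Let $R^{\rm del}(f)$ be the fraction of targets at which $f$ errs on some graph in $\mathcal D_{2b}(G)$. Clearly $R^{\rm del}(f)\le R_{2b}(f)$. We first show that $R_b(F)\le R^{\rm del}(\hat f)$.

Suppose $\hat f$ is correct at $v$ throughout $\mathcal D_{2b}(G)$. Let $\widetilde G\in\mathcal B_b(G)$ have inserted edge set $I$. The graph $H_0=\widetilde G-I$ lies in both $\mathcal D_b(\widetilde G)$ and $\mathcal D_b(G)$. Hence $\hat f(\cdot,v)$ has sign $y_v$ throughout $\mathcal D_b(H_0)$, and the search succeeds. Let $H=\widetilde G-I'$ be the graph it returns. Then

$$\widetilde G-(I\cup I')\in\mathcal D_b(H_0)\cap\mathcal D_b(H),$$

so the constant sign on $\mathcal D_b(H)$ is also $y_v$.

Given $m=|S\cap T|\ge1$, the sampled targets form a uniform $m$-subset of $T$. Hoeffding's inequality holds for sampling without replacement [Hoeffding, 1963]. For each $f$, the empirical value of $R^{\rm del}(f)$ thus deviates from the true one by more than $t$ with probability at most $2e^{-2mt^2}$. A union bound with $t=\sqrt{\ln(2|\mathcal F|/\delta)/(2m)}$ gives $R^{\rm del}(\hat f)\le\min_fR^{\rm del}(f)+2t$. This proves the first claim, which is vacuous for $m=0$.

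In the realizable case, $\hat f$ has no bad target in $S$. For a network with more than $\ln(|\mathcal F|/\delta)/p$ bad targets, this happens with probability at most $\delta/|\mathcal F|$. A union bound proves the second claim. ∎

## Appendix D: Proofs of Lemma 1 and Theorem 4

### D.1 Proof of Lemma 1

(a) Let $M'=E\setminus Z'\in\mathcal M(Z')$, and choose $M\in\mathcal M(Z)$ with $M\subseteq E\setminus Z$. Then $M\setminus Z'$ is a fragment for $Z'$ contained in $M'$, so it equals $M'$. Thus $\mathcal M(Z')$ lies in the image of $\mathcal M(Z)$ under $M\mapsto M\setminus Z'$.

(b) Let $\nu$ be the law of $Z$. Each $M\in\mathcal M(Z)$ is disjoint from $Z$, so substituting $Y=Z\cup M$ gives

$$\mathbb E|\mathcal M(Z)|=\sum_Y\nu(Y)\sum_{\substack{M\subseteq Y\\M\in\mathcal M(Y\setminus M)}}\Big(\frac{1-\eta}\eta\Big)^{|M|}.$$

If the inner sum is nonempty, then $Y$ contains a member of $\mathcal E$. Fix one, $E_Y$. For each $M$ in that sum, $E_Y\setminus(Y\setminus M)=E_Y\cap M$ is a fragment contained in $M$. Minimality forces $M\subseteq E_Y$. The inner sum is therefore at most $(1+\frac{1-\eta}\eta)^{|E_Y|}\le\eta^{-w}$. ∎

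### D.2 Proof of Theorem 4

The network $f^*$ has no witness at all, so training succeeds. Every witness the algorithm examines involves a sampled target and nodes whose names and features it has seen. The algorithm is therefore well defined and local.

**Step 1: There are few minimal fragments.** Let $\Omega=V\times\{\mathsf t,\mathsf a\}$, which gives each node a target copy and an attacker copy. For $f\in\mathcal F$, let $\mathcal E_f$ consist of the sets

$$\{(v,\mathsf t)\}\cup(I\times\{\mathsf a\}),\qquad(v,I)\text{ a witness against }f.$$

These sets have at most $r+1$ elements, and $\mathcal E_f$ does not depend on $S$. Write $\mathcal M_f$ for its minimal fragments, and put $\bar S=S\times\{\mathsf t,\mathsf a\}$.

Let $Z_1,\dots,Z_k$ be independent $\eta$-random subsets of $\Omega$, with $\eta=p/(2k)$. A node has a copy in some $Z_i$ with probability at most $p$, independently across nodes. We may therefore couple these sets with $S$ so that every $Z_i\subseteq\bar S$.

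By Lemma 1(b) and Markov's inequality, $|\mathcal M_f(Z_i)|>e\eta^{-(r+1)}$ has probability at most $1/e$. By independence and Lemma 1(a), $|\mathcal M_f(\bar S)|>e\eta^{-(r+1)}$ has probability at most $e^{-k}\le\delta/|\mathcal F|$. After a union bound, with probability at least $1-\delta$ the family $\mathcal M=\mathcal M_{\hat f}(\bar S)$ satisfies

$$|\mathcal M|\le e(2k/p)^{r+1}.$$

Call a target $v$ *exceptional* if some member of $\mathcal M$ contains $(v,\mathsf t)$, or contains $(u,\mathsf a)$ for some $u\in\Gamma(v)$. There are at most $(1+r\Delta)|\mathcal M|$ exceptional targets. It remains to show that every other target is classified correctly. Fix such a target $v$ and an attack of budget $b$.

**Step 2: The filter removes no clean neighbor.** Let $U$ be a minimal suspicious set, with witness $(v',I')$. The set $I'\setminus S\subseteq U$ is suspicious, so it equals $U$. Hence $U\times\{\mathsf a\}$ is a fragment.

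Any fragment inside it has the form $U'\times\{\mathsf a\}$. Such a fragment contains no target copy, so it comes from a witness whose target lies in $S$. Thus $U'$ is suspicious, and $U'=U$. We conclude that $U\times\{\mathsf a\}\in\mathcal M$. Since $v$ is not exceptional, $U\cap\Gamma(v)=\emptyset$.

**Step 3: No witness $(v,I)$ has $I\subseteq H^\circ$.** Otherwise its fragment contains a member of $\mathcal M$. That member omits $(v,\mathsf t)$, so it is $U\times\{\mathsf a\}$ for a suspicious set $U\subseteq H^\circ$. Now $U$ contains a minimal suspicious set, which is nonempty by the choice of $\hat f$. Its nodes were removed by the filter, a contradiction.

**Step 4: The true insertions give the correct sign.** Put $I^\circ=H^\circ\setminus\Gamma(v)$ and $D=\Gamma(v)\setminus H^\circ$. By Step 2, $|D|+|I^\circ|\le b$. For $J\in\mathcal J(I^\circ)$, the set $H^\circ\setminus J$ differs from $\Gamma(v)$ in

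$$|D|+|J\triangle I^\circ|\le B$$

nodes. Its inserted nodes form the set $I^\circ\setminus J$, of size at most $r$. By Step 3, $\hat f(v;H^\circ\setminus J)$ has sign $y_v$. In particular, the search succeeds.

**Step 5: Any two families $\mathcal J(I_1)$ and $\mathcal J(I_2)$ intersect.** Write $a_i=|I_i|$ and $c=B-b$, and assume $a_1\le a_2\le b$. Form $J$ by adding to $I_1$ exactly $\min\{|I_2\setminus I_1|,\,c+a_1\}$ elements of $I_2\setminus I_1$. Then $J\in\mathcal J(I_1)$.

If $I_2\subseteq J$, then $|J\triangle I_2|\le a_1\le c+a_2$. Otherwise,

$$|I_2\setminus J|\le a_2-c-a_1\le b-c=r,\qquad|J\triangle I_2|\le a_1+(a_2-c-a_1)\le c+a_2.$$

In both cases $J\in\mathcal J(I_2)$.

Whichever set $I$ the algorithm finds, $\mathcal J(I)$ meets $\mathcal J(I^\circ)$. By Step 4, the output is $y_v$. ∎

## Appendix E: Proof of Theorem 5

**A random instance.** Let $\mathbb F$ be a field of characteristic two with $N^2\le|\mathbb F|<2N^2$, and fix distinct nonzero points $\xi_0,\dots,\xi_{2b}\in\mathbb F$. Form $h=\lfloor N/(4b+1)\rfloor\ge N/(10b)$ groups. Each consists of one target, $2b$ holders adjacent to the target, and $2b$ agents. Unused nodes are isolated.

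Draw $\theta\in\mathbb F$ and the labels $y_1,\dots,y_h$ independently and uniformly. Given these, draw independent uniform polynomials $\pi_i$ of degree at most $r$, conditioned on $\pi_i(0)=\theta$ when $y_i=-1$. The agents of a positive group are adjacent to its target. Those of a negative group are isolated.

Features are binary, with blocks $0,\dots,2b$. In group $i$, each holder has the encoding of $(1,i,\pi_i(\xi_0))$ in block $0$. Agent $j$ has the encoding of $(1,i,\pi_i(\xi_j))$ in block $j$. All other features are zero.

**The network $f_\theta$.** At the target of group $i$, the convolution computes the sum of the features in the attacked closed neighborhood. The leading coordinate of each block counts the nodes contributing to it. Under $B$ flips, the target's own holders outnumber foreign holders by at least $2b-B\ge1$. Bitwise majority in block $0$ therefore recovers $i$ and $\pi_i(\xi_0)$.

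Call block $j\ge1$ *valid* if its count is one and its group field is $i$. A valid block contains $\pi_i(\xi_j)$. If fewer than $r$ blocks are valid, the head outputs $-1$. Otherwise it interpolates $\pi_i$ from block $0$ and the first $r$ valid blocks. It outputs $-1$ if $\pi_i(0)=\theta$, and $+1$ if not.

A negative target always receives $-1$. A positive target keeps at least $2b-B=r$ valid blocks, since one flip spoils at most one block. It receives $+1$ unless $\pi_i(0)=\theta$. The instance is therefore $B$-realizable by $\mathcal F=\{f_\theta:\theta\in\mathbb F\}$, except with probability at most $h/|\mathbb F|\le1/N$.

The inputs to the head are integers in $[0,6b]$. The identity $\mathbf 1[z\ge k]=\sigma(z-k+1)-\sigma(z-k)$ converts them to bits. The rule above is then a Boolean circuit of size $\operatorname{poly}(b,\log N)$, and a NAND gate is $1-\sigma(x+x'-1)$. This gives the stated ReLU head.

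**The error of a local predictor.** Put $\tau=5bn/N^{r/(r+1)}$. We may assume $\tau\le1$, since the claim is otherwise trivial. Fix a group $i$. Let $E$ be the event that $S$ misses group $i$ and contains at most $r$ nodes of every other group. This event depends only on $S$, and

$$\Pr[E^c]\le5bp+N(5bp)^{r+1}\le\tau+\tau^{r+1}\le2\tau.$$

Condition on a sample in $E$ and on the labels of the other groups. In a negative group, each connected component reveals one value of the polynomial. The learner thus sees at most $r$ values, at nonzero points, and these are uniform whatever $\theta$ is. Positive groups do not depend on $\theta$. Hence the training data are independent of $(\theta,y_i,\pi_i)$. Since $\theta$ is uniform, $\pi_i$ is uniform under either label. The pair consisting of the training data and $\pi_i$ is therefore independent of $y_i$.

If $y_i=+1$, the adversary deletes the edges from the target to agents $b+1,\dots,2b$. If $y_i=-1$, it inserts edges to agents $1,\dots,b$. In both cases the attacked component of the target is the same function of $\pi_i$. A local predictor consequently errs with conditional probability at least $1/2$.

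Averaging over $i$ gives expected risk at least $\frac12(1-2\tau)$. Instances that are not realizable contribute at most $1/N$, so some realizable instance has expected risk at least $\frac12-\tau-\frac1N$. ∎
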